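\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Sparse One-Step-Ahead Optimal Control with Heterogeneous Susceptibilities: Exact Selection in Linear Time for Most Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers a controller that sends one scalar signal to at most $r$ of $N$ agents, each of which scales the signal by its own susceptibility. For equal susceptibilities, Gentil and Bhaya obtain the one-step optimal support by sorting in $O(N+r\log r)$ operations. For unequal ones, the classical approach enumerates a level in an arrangement of lines, which can have superlinear size.

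We give a randomized $O(N)$ algorithm for arbitrary residuals, susceptibilities in $[0,1]$, and budgets, on a real RAM with floor. It returns an exactly optimal support with high probability for every effort penalty outside an instance-dependent subset of $(0,\infty)$ of total measure $O(N^{-1/14})$. Thus every instance is solved in expected linear time, with high probability, if the controller may raise its penalty by $O(N^{-1/14})$. For fixed $0<\tau\le1/3$ and $0<\alpha<3\tau$, a deterministic version takes $O(N^{1+\tau})$ operations and leaves out a set of measure $O(N^{-\alpha})$. With equal susceptibilities, deterministic linear time holds for every penalty. With unequal ones, no linear-size list of supports can serve all penalties in general.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The DeGroot \cite{DeGroot} and Friedkin--Johnsen \cite{FJ} models describe how agents revise their opinions by averaging over a network. In the second model, each agent has a susceptibility that measures its openness to others. An external controller with limited reach must decide at every update whom to address and with what amplitude. One-step-ahead optimal control (OSAOC) \cite{KB} makes both decisions by minimizing the next tracking error plus an effort penalty.

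If the susceptibilities $\lambda_i$ also filter the input, the dynamics are
\[
 x(k+1)=F(k)x(k)+h(k)+\Lambda b(k)u(k),
 \qquad \Lambda=\operatorname{diag}(\lambda_i),
\]
with a binary support vector $b(k)$ and a scalar $u(k)$. Gentil and Bhaya \cite{GB} reduce the one-step problem on $N$ target agents to
\begin{equation}\label{eq:problem}
 \max_{|S|\le r}V_\gamma(S),\qquad
 V_\gamma(S):=\frac{\bigl(\sum_{i\in S}\lambda_ic_i\bigr)^2}
 {\sum_{i\in S}\lambda_i^2+\gamma},
\end{equation}
where $c$ is the residual and $\gamma>0$ is the penalty. Their Theorem~1 treats equal susceptibilities. In that case one of $2r$ sets of extreme residuals is optimal, and it is found in $O(N+r\log r)$ operations. They leave unequal susceptibilities as a direction for further work.

Problem \eqref{eq:problem} belongs to the two-parameter matroid problems studied by Hassin and Tamir \cite{HT}. It can be solved by listing the sets of $r$ highest lines in an arrangement. By Dey's bound \cite{Dey} and Chan's algorithm \cite{Chan}, this takes $O(N\log N+Nr^{1/3})$ expected operations. A recent preprint \cite{OpenAI} lowers the bound for halving lines to $O(N^{4/3-\varepsilon})$, with an unspecified $\varepsilon>0$. No such advance can make enumeration linear, because the list may have $Ne^{\Omega(\sqrt{\log r})}$ members \cite{Toth}.

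Linear time is known for two related problems. Eppstein and Hirschberg \cite{EH} maximize a ratio of two subset sums, without the square. Wei et al.\ \cite{Wei} find the best shared scale for a fixed quantization codebook, with no budget or penalty. They use the floor function and prove that $\Omega(N\log N)$ algebraic steps are needed without it. Their method rests on nested candidates and on a lower bound for the jumps of the denominator. Both are absent from \eqref{eq:problem}, where a binding budget forces exchanges that change the denominator by arbitrarily small amounts $\lambda_i^2-\lambda_j^2$.

Our starting point is that the optimal amplitude is monotone in $\gamma$. An approximate objective locates it roughly between the exact amplitudes for two nearby penalties. These intervals overlap very little as $\gamma$ varies, so most of them contain few crossings of the arrangement. On such an interval almost every agent can be fixed in or out of the support. The result is in the spirit of smoothed analysis \cite{ST,KN}. Here, however, all $2N$ data remain adversarial, and only one design parameter varies.

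The contributions are the following.
\begin{enumerate}
\item \textbf{Linear-time exact selection with arbitrary susceptibilities.}
For each fixed $\alpha<1/13$, a randomized algorithm with floor solves \eqref{eq:problem} in $O(N)$ operations, with high probability, for all $\gamma$ outside an instance-dependent set of measure $O(N^{-\alpha})$ (Theorem~\ref{thm:main}). This applies to every budget and is of optimal order.

\item \textbf{A deterministic tradeoff.}
Without floor or randomness, $O(N^{1+\tau})$ operations suffice outside a set of measure $O(N^{-\alpha})$, for fixed $0<\tau\le1/3$ and $0<\alpha<3\tau$. This version never returns a suboptimal support (Theorem~\ref{thm:det}).

\item \textbf{The scope of the sorting rule.}
For equal susceptibilities, the argument of \cite{Wei} adapts to give deterministic $O(N)$ time with floor for every $\gamma$ (Proposition~\ref{prop:equal}). For unequal ones, the list of $2r$ candidates has no linear-size counterpart (Proposition~\ref{prop:list}).
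\end{enumerate}

Section~\ref{sec:model} rewrites the problem in terms of lines. Sections~\ref{sec:penalty} and~\ref{sec:approx} develop the localization and approximation tools, which Section~\ref{sec:exact} combines. Section~\ref{sec:sorting} returns to the sorting rule.

\section{Sparse Control with Susceptibility-Filtered Actuation}
\label{sec:model}

Label the target agents $1,\dots,N$, and let $\lambda_i\in[0,1]$ and $1\le r\le N$. For a goal $g$, the residual is $c=g-F(k)x(k)-h(k)$. Put $a_i=\lambda_ic_i$ and $w_i=\lambda_i^2$, and let $A(S)$ and $W(S)$ be their sums over $S$. Applying amplitude $u$ on $S$ costs
\[
 \sum_{i=1}^Nc_i^2-2A(S)u+\bigl(W(S)+\gamma\bigr)u^2 .
\]
The best amplitude is $A(S)/(W(S)+\gamma)$, and it lowers the cost by $V_\gamma(S)$.

We count operations on a real RAM with unit-cost arithmetic, comparison, and indexing. Where stated, it may also draw uniform numbers from $[0,1]$ and take the floor of numbers of magnitude $N^{O(1)}$. Parameters that are fixed powers of $N$ are regarded as given. An order statistic is computable in linear time \cite{Blum}.

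\subsection{Elimination of the Support}

Three reductions take $O(N)$ operations.

First, we solve the problem once with $a_i$ replaced by $(a_i)_+$ and once with $(-a_i)_+$, delete from each answer the agents whose coefficient is zero, and keep the better support. One of the two modified optima is at least the true optimum. After the deletion, the true value of each answer is at least its modified value. Hence we may assume $a_i\ge0$.

Second, the case $a=0$ is trivial, and otherwise we scale $a$ so that its $r$ largest entries sum to one. Third, we add $r$ dummy agents with $a_i=w_i=0$ and require $|S|=r$.

Associate with each of the $N+r\le2N$ agents the line
\[
 \ell_i(u):=2a_i-w_iu .
\]
At each $u$, order the lines by decreasing value, breaking ties by index. Let $L_q(u)$ be the set of the first $q$ lines. It is empty for $q\le0$ and contains all lines for $q\ge N+r$. With
\[
 G(u):=\sum_{i\in L_r(u)}\ell_i(u)=\max_{|S|=r}\bigl(2A(S)-W(S)u\bigr),
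\]
exchanging two maxima gives
\begin{equation}\label{eq:scalar}
 V_\gamma^\star:=\max_{|S|=r}V_\gamma(S)=\max_{u>0}\bigl(uG(u)-\gamma u^2\bigr).
\end{equation}
Let $u_\gamma$ be the largest maximizer. Every $r$-set $S$ attaining $G(u_\gamma)$ is optimal, and it satisfies $u_\gamma=A(S)/(W(S)+\gamma)$. The function maximized in \eqref{eq:scalar} need not be unimodal.

\subsection{Screening Agents on an Amplitude Interval}

A pair $(P,U)$ of disjoint sets is \emph{valid} on an interval $I$ if
\[
 P\subseteq L_r(u)\subseteq P\cup U\qquad\text{for all }u\in I .
\]
The agents in $P$ are then selected, and only those in $U$ are undecided. The next lemma produces a valid pair from the endpoints of $I$. Its counting step is familiar from bounds on levels \cite{AACS}.

\begin{lemma}[Endpoint screening]\label{lem:screen}
Let $I=[v_0,v_1]$ and let $j\ge1$ be an integer. In $O(N)$ operations one can test whether
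\begin{equation}\label{eq:test}
 |L_{r+j}(v_0)\cap L_{r+j}(v_1)|\ge r,\qquad
 |L_{r-j}(v_0)\cup L_{r-j}(v_1)|\le r,
\end{equation}
and, if so, construct a valid pair with $|U|\le4j$. The test succeeds whenever at most $j^2$ pairs of nonparallel lines meet over $I$.
\end{lemma}

\begin{proof}
Selection gives the four sets. Put
\[
 P=L_{r-j}(v_0)\cap L_{r-j}(v_1),\qquad
 U=\bigl(L_{r+j}(v_0)\cup L_{r+j}(v_1)\bigr)\setminus P .
\]
A line that precedes another at both endpoints precedes it throughout $I$. Suppose \eqref{eq:test} holds. A line outside $P\cup U$ is always preceded by the lines of the first set in \eqref{eq:test}, so it is never in $L_r(u)$. A line in $P$ always precedes every line outside the second set, so it is always in $L_r(u)$. Moreover, $|P\cup U|\le r+2j$ and $|P|\ge r-2j$.

For any $q$, the sets $L_q(v_0)\setminus L_q(v_1)$ and $L_q(v_1)\setminus L_q(v_0)$ have equal size. Each line of the first exchanges order with each line of the second, so the two are nonparallel and meet over $I$. With at most $j^2$ such pairs, both sets have size at most $j$. Taking $q=r\pm j$ gives \eqref{eq:test}.
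\end{proof}

\begin{lemma}[Final enumeration]\label{lem:enum}
Given a pair that is valid at $u_\gamma$, an optimal support can be found in $O(N+|U|^2\log N)$ operations.
\end{lemma}

\begin{proof}
Let $r'=r-|P|$. If $r'=0$, return $P$. Otherwise, for each line of $U$, sort its crossings with the other lines of $U$ and walk along it. Maintain the number of lines of $U$ that precede it and their sums $A$ and $W$. On each open piece where it has rank $r'$, evaluate $V_\gamma$ for $P$ together with the first $r'$ lines of $U$. Every candidate is feasible. By continuity, the candidate occurring immediately to the right of $u_\gamma$ attains $G(u_\gamma)$ and is optimal. One selection recovers the best candidate.
\end{proof}

\section{Dependence of the Optimal Amplitude on the Penalty}
\label{sec:penalty}

\subsection{Monotone Motion and Crossing Counts}

\begin{lemma}[Motion of the amplitude]\label{lem:motion}
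For $0<\gamma<\gamma'$,
\[
 \gamma\le\frac1{u_\gamma}\le\gamma+r,
 \qquad
 \frac1{u_{\gamma'}}-\frac1{u_\gamma}\ge\gamma'-\gamma .
\]
\end{lemma}

\begin{proof}
Let $(A,W)$ and $(A',W')$ be the sums of optimal supports with amplitudes $u_\gamma$ and $u_{\gamma'}$. Then $0<A,A'\le1$, so $1/u_\gamma=(W+\gamma)/A\ge\gamma$. The $r$ largest $a_i$ give $V_\gamma^\star\ge1/(r+\gamma)$. Hence $u_\gamma^2=V_\gamma^\star/(W+\gamma)\ge(r+\gamma)^{-2}$.

Optimality gives
\[
 \frac{W+\gamma}{A^2}\le\frac{W'+\gamma}{A'^2},\qquad
 \frac{W'+\gamma'}{A'^2}\le\frac{W+\gamma'}{A^2}.
\]
Adding these shows $A\le A'$. Multiplying the first by this inequality yields
\[
 \frac1{u_\gamma}\le\frac{W'+\gamma}{A'}
 =\frac1{u_{\gamma'}}-\frac{\gamma'-\gamma}{A'},
\]
and $A'\le1$ completes the proof.
\end{proof}

Fix a resolution $\eta\in[N^{-2},1]$. For $\gamma\ge3\eta$, define
\[
 J(\gamma):=[u_{\gamma+2\eta},\,u_{\gamma-2\eta}],\quad
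 d(\gamma):=|J(\gamma)|,\quad
 K_\eta(\gamma):=[u_\gamma-3d(\gamma),\,u_\gamma+3d(\gamma)].
\]
The length $d(\gamma)$ is the product of $u_{\gamma+2\eta}u_{\gamma-2\eta}$ and $1/u_{\gamma+2\eta}-1/u_{\gamma-2\eta}$. By Lemma~\ref{lem:motion}, the second factor lies in $[4\eta,5N]$. The first lies between $(2N^3\gamma)^{-2}$ and $9\gamma^{-2}$, because $r+2\eta\le N^3\gamma$ and $\gamma-2\eta\ge\gamma/3$. Therefore
\begin{equation}\label{eq:d}
 N^{-8}\le\gamma^2d(\gamma)\le45N .
\end{equation}

\begin{lemma}[Few penalties see many crossings]\label{lem:measure}
Let $X_\eta(\gamma)$ be the number of pairs of nonparallel lines that meet over $K_\eta(\gamma)$. For $N\ge2$ and $j\ge1$, the set
\[
 \{\gamma\ge3\eta:\ X_\eta(\gamma)>j^2\}
\]
has Lebesgue measure $O(\eta N^2j^{-2}\log N)$, with an absolute constant.
\end{lemma}

\begin{proof}
All sets below are Borel, since $u_\gamma$ is monotone. Fix $v\in\mathbb R$ and consider the penalties with $v\in K_\eta(\gamma)$. If $\gamma>270N$, then $3d(\gamma)\le1/(2\gamma)$ and $3/4\le\gamma u_\gamma\le1$, so $1/4\le\gamma v\le3/2$. The other penalties lie in $[3N^{-2},270N]$. By \eqref{eq:d}, the lengths $d(\gamma)$ therefore fall into $O(\log N)$ dyadic ranges $[D,2D)$.

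Fix one range. For its penalties, $J(\gamma)\subseteq[v-8D,v+8D]$. Along an arithmetic progression of penalties with step $4\eta$, the intervals $J(\gamma)$ have disjoint interiors. Each progression thus contains at most $16$ penalties of this range. Integrating over the offset of the progression bounds their measure by $64\eta$.

Hence $v\in K_\eta(\gamma)$ on a set of measure $O(\eta\log N)$. Summing over the at most $2N^2$ crossing pairs gives $\int X_\eta\,d\gamma=O(\eta N^2\log N)$, and Markov's inequality applies.
\end{proof}

\subsection{Localization from an Approximate Objective}

An error in $G$ can be offset by a change in the penalty.

\begin{lemma}[Comparison of maximizers]\label{lem:compare}
Let $G_1,G_2$ be continuous on a compact interval $I\subset(0,\infty)$, with $|G_1-G_2|\le e$. Let $v_i$ maximize $uG_i(u)-\gamma_iu^2$ on $I$. If $\gamma_2\ge\gamma_1+\eta$, then $v_2\le v_1+e/\eta$.
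\end{lemma}

\begin{proof}
We may assume $v_2>v_1$. Adding the two optimality inequalities gives
\[
 \eta(v_2^2-v_1^2)\le v_1(G_1-G_2)(v_1)+v_2(G_2-G_1)(v_2)\le e(v_1+v_2).
 \qedhere
\]
\end{proof}

Fix $\sigma>0$. A \emph{round} on $I$ uses a continuous piecewise-linear function $\widetilde G$ and is \emph{accurate} if
\begin{equation}\label{eq:accurate}
 |G-\widetilde G|\le\eta N^{-\sigma}|I|\quad\text{on }I .
\end{equation}
The round finds maximizers $p$ and $q$ on $I$ of $u\widetilde G(u)-(\gamma+\eta)u^2$ and $u\widetilde G(u)-(\gamma-\eta)u^2$, respectively. This takes $O(1)$ operations per piece. It then replaces $I$ by
\begin{equation}\label{eq:round}
 I\cap[p-\rho,\,q+\rho],\qquad \rho:=N^{-\sigma}|I| .
\end{equation}
Lemma~\ref{lem:compare} with $e=0$ gives $p\le q$, so positive length is preserved even if the round is inaccurate.

\begin{proposition}[Localization in constantly many rounds]\label{prop:local}
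Let $\gamma\ge3\eta$, $N^{\sigma/2}\ge4$, and $u_\gamma\in I\subseteq[1/(\gamma+r),1/\gamma]$. After $\lceil18/\sigma\rceil$ accurate rounds, $u_\gamma\in I\subseteq K_\eta(\gamma)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:compare} gives $p\le u_\gamma+\rho$ and $u_\gamma\le q+\rho$, so \eqref{eq:round} retains $u_\gamma$. We also have $q\le u_{\gamma-2\eta}+\rho$. This follows from the same lemma if $u_{\gamma-2\eta}\in I$; otherwise $u_{\gamma-2\eta}$ lies to the right of $I$. Symmetrically, $p\ge u_{\gamma+2\eta}-\rho$. The new length is therefore at most
\[
 d(\gamma)+4\rho\le d(\gamma)+N^{-\sigma/2}|I| .
\]
Initially $|I|\le N/\gamma^2\le N^9d(\gamma)$ by \eqref{eq:d}. Iterating gives $|I|\le2d(\gamma)+d(\gamma)$ at the end.
\end{proof}

\section{Fast Approximation of the Objective}
\label{sec:approx}

\subsection{Reduction to Weighted Points in a Square}

Let $(P,U)$ be valid on $I=[v_0,v_1]$ and put $r'=r-|P|$. If $r'=0$, then $G$ is affine on $I$. Otherwise, let $\theta_0$ be the $r'$th largest of the values $\ell_i(v_0)$, $i\in U$, and write
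\[
 u=v_0+|I|\xi,\qquad y_i=\frac{\ell_i(v_0)-\theta_0}{|I|},
 \qquad\text{so that}\quad \ell_i(u)=\theta_0+|I|(y_i-w_i\xi).
\]
The sum of the $r'$ largest of the numbers $z_i$ equals $\min_\theta\{r'\theta+\sum_i(z_i-\theta)_+\}$, with the minimum attained at the $r'$th largest \cite{OT}. For $z_i=y_i-w_i\xi$ and $\xi\in[0,1]$, this minimizer lies in $[-1,0]$.

On $(\xi,\theta)\in[0,1]\times[-1,0]$, the terms with $y_i<-1$ vanish and those with $y_i>1$ are affine. Thus, in $O(N)$ operations, we can write $G(u)$ as a known affine function plus $|I|\psi(\xi)$, where
\begin{equation}\label{eq:psi}
 \psi(\xi):=\min_{-1\le\theta\le0}\{\kappa\theta+H(\xi,\theta)\},\qquad
 H(\xi,\theta):=\sum_i\mu_i\,(y_i-w_i\xi-\theta)_+ .
\end{equation}
The sum runs over at most $|U|$ points $(w_i,y_i)\in[0,1]\times[-1,1]$, all with weight $\mu_i=1$. The number $\kappa$ is $r'$ minus the number of $y_i>1$, and $0\le\kappa\le\sum_i\mu_i$. An accurate round requires $\psi$ within the absolute error $\eta N^{-\sigma}$.

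We allow general weights $\mu_i\ge0$ in \eqref{eq:psi}. A \emph{query} returns the sum of the vectors $\mu_i(1,w_i,y_i)$ over the points in a half-plane. The next lemma uses adaptive interpolation, as in the sandwich method \cite{Rote}.

\begin{lemma}[Approximation by half-plane queries]\label{lem:sandwich}
Suppose $0\le\kappa\le\sum_i\mu_i\le\mu$ and $1\le\mu/\epsilon\le N^{O(1)}$. A continuous piecewise-linear function within $\epsilon$ of $\psi$ on $[0,1]$ can be computed with $O(\sqrt{\mu/\epsilon}\,\log N)$ queries and further operations.
\end{lemma}

\begin{proof}
Put $\delta=\epsilon/11$. The function $\kappa\theta+H(\xi,\theta)$ is convex and $\mu$-Lipschitz in $\theta$, and one query gives its value and right derivative. Bisection therefore evaluates $\psi(\xi)$ within $\delta$ using $O(\log N)$ queries.

As a partial minimum of a convex function, $\psi$ is convex. Its slopes lie in $[-\mu,0]$. Define the defect of an interval as the mean of the two endpoint values minus the midpoint value. Starting from $[0,1]$, bisect every interval whose computed defect exceeds $3\delta$, and interpolate the computed endpoint values on the remaining intervals.

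An unsplit interval has true defect at most $5\delta$. By convexity its chord is within $10\delta$ of $\psi$, so the total error is at most $11\delta$. A split interval of length $2^{-t}$ has true defect greater than $\delta$, so the slope increases by at least $4\delta2^t$ across it. The number of split intervals is thus at most
\[
 \sum_{t\ge0}\min\Bigl\{2^t,\frac{\mu2^{-t}}{4\delta}\Bigr\}=O\bigl(\sqrt{\mu/\epsilon}\bigr).
 \qedhere
\]
\end{proof}

Queries are answered using Matou\v{s}ek's range-searching theorem \cite{Mat}. For fixed $\nu>0$ and $m\le Z\le m^2$, it preprocesses $m$ weighted points in the plane deterministically in $O(Z^{1+\nu})$ operations, after which a query costs $O(m^{1+\nu}/\sqrt Z)$. For a time allowance $M$ and $m\le M^{1-\nu}$, the choice $Z=\min\{m^2,M^{1-\nu}\}$ gives
\begin{equation}\label{eq:range}
 \text{preprocessing }O(M),\qquad
 \text{query cost }O\bigl(M^{2\nu}(1+m/\sqrt M)\bigr).
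\end{equation}

\subsection{Linear-Time Compression}

With $N$ points and $M$ close to $N$, these tools only reach errors of about order one. To obtain vanishing errors in linear time, we first reduce the number of points. Sampling within small cells while preserving barycenters is the idea of Bourgain and Lindenstrauss \cite{BL}. The weight update below is the one used in balanced sampling \cite{DT}.

\begin{lemma}[Barycentric compression]\label{lem:compress}
Let $B=N^{12/13}$ and $B\le n\le N$. Suppose \eqref{eq:psi} has at most $8n$ points of unit weight, and put $\epsilon=N^\sigma nB^{-5/4}$. Using floor and $O(N)$ operations, one can compute random nonnegative weights with the same total, of which $O(B\log N)$ are nonzero. For large $N$, with probability at least $1-O(N^4)\exp(-\Omega(N^{2\sigma}))$, the new weights change $H$ by at most $\epsilon/2$ everywhere on $[0,1]\times[-1,0]$.
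\end{lemma}

\begin{proof}
\emph{Cells.}
Divide $[-1,1]^2$ into dyadic squares of side $s_0\in(B^{-1/2}/2,B^{-1/2}]$, assigning each boundary point to one square. Split a square into four whenever it holds more than $n/B$ points and its side exceeds $N^{-2}$. Each of the $O(\log N)$ levels has at most $8B$ splits, so there are $O(B\log N)$ final cells.

To construct them, compute the two $O(\log N)$-bit indices of the finest square containing each point. Interleave their bits with a constant number of lookups in a table of size $O(\sqrt N)$, and radix sort the resulting keys. This takes $O(N)$ operations. Each dyadic square is now a contiguous block of points, which binary search locates. All cells are found in $O(B\log^2N)$ further operations.

\emph{Weights.}
Treat the cells independently. While a cell has four points of positive weight, choose a nonzero vector $\zeta$ supported on them with $\sum_i\zeta_i(1,w_i,y_i)=0$. Its entries have both signs. Let $t_+,t_->0$ be maximal such that adding $t_+\zeta$, or subtracting $t_-\zeta$, keeps the weights nonnegative. Perform the addition with probability $t_-/(t_++t_-)$, and otherwise the subtraction.

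Each step costs $O(1)$ and removes a point. It preserves the expected weights, and it preserves the sum $\sum_i\mu_i(1,w_i,y_i)$ exactly. At most three points per cell remain.

\emph{Error.}
Fix $(\xi,\theta)$. If the line $y=w\xi+\theta$ misses the interior of a cell, then $(y-w\xi-\theta)_+$ is affine there and the cell's contribution is unchanged. On a cell of side $s$ whose interior it meets, this function lies in $[0,2s]$. Cells of side at most $N^{-2}$ therefore cause a total error $O(1/N)$.

Every other crossed cell makes an unbiased contribution lying in $[0,2sn/B]$. The line has slope in $[0,1]$, so it meets the interiors of at most $4/s$ dyadic squares of side $s$. The sum $\Sigma$ of the squared ranges of these contributions satisfies
\[
 \Sigma\le\sum_{s\le s_0\text{ dyadic}}\frac4s\Bigl(\frac{2sn}B\Bigr)^2\le32\,n^2B^{-5/2}.
\]
Hoeffding's inequality \cite{Hoeffding} bounds the probability of a deviation greater than $z$ by $2\exp(-2z^2/\Sigma)$. For $z=\epsilon/4$, this is at most $2\exp(-N^{2\sigma}/256)$.

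Take a union bound over a grid of spacing at most $N^{-2}$ with $O(N^4)$ points $(\xi,\theta)$. Both versions of $H$ are $O(N)$-Lipschitz, so passing from the grid to the whole rectangle adds $O(1/N)$. Since $\epsilon\ge N^{-3/13}$, the total error is at most $\epsilon/2$ for large $N$.
\end{proof}

\section{Exact Support Selection}
\label{sec:exact}

\subsection{Alternating Localization and Screening}

Localization makes screening effective, and screening allows a more precise localization at the same cost. Algorithm~\ref{alg:main} alternates the two, in the manner of prune and search \cite{Megiddo}. Its parameters are a constant $\sigma>0$, a time allowance $M\in[N,N^{4/3}]$, and a nondecreasing accuracy schedule satisfying
\begin{equation}\label{eq:schedule}
 N^{-2}\le N^\sigma\epsilon(n)\le1,\qquad \sqrt M\le n\le N .
\end{equation}
For $N$ below a constant depending on the parameters, we instead apply Lemma~\ref{lem:enum} to all lines. We therefore assume that $N$ is large.

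\begin{algorithm}[t]
\caption{Support selection by localization and screening}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE normalized data $(a,w,r)$, penalty $\gamma$, parameters $\sigma,M,\epsilon(\cdot)$
\ENSURE a support, or \textsc{undecided}
\STATE If $\gamma<3N^\sigma\epsilon(N)$, return \textsc{undecided}
\STATE $I\gets[1/(\gamma+r),1/\gamma]$, $P\gets\varnothing$, $U\gets$ all lines, $n\gets N$
\LOOP
 \STATE $\eta\gets N^\sigma\epsilon(n)$, $j\gets\lceil nN^{-\sigma}\rceil$
 \STATE Perform $\lceil18/\sigma\rceil$ rounds \eqref{eq:round}, each time approximating $\psi$ in \eqref{eq:psi} within $\epsilon(n)$
 \STATE If test \eqref{eq:test} fails on $I$, return \textsc{undecided}
 \STATE Replace $(P,U)$ by the pair from Lemma~\ref{lem:screen}
 \STATE If $n=\sqrt M$, leave the loop; otherwise $n\gets\max\{nN^{-\sigma},\sqrt M\}$
\ENDLOOP
\RETURN the support found by Lemma~\ref{lem:enum}
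\end{algorithmic}
\end{algorithm}

\begin{proposition}[Correctness of the scheme]\label{prop:scheme}
Algorithm~\ref{alg:main} performs $O(1)$ rounds and $O(M)$ operations outside them. Each round has $|U|\le8n$. There is a set $E\subset(0,\infty)$, determined by $(a,w,r)$ and the parameters, of measure
\begin{equation}\label{eq:E}
 O\Bigl(N^{2+3\sigma}\log N\max_{\sqrt M\le n\le N}\frac{\epsilon(n)}{n^2}\Bigr)
\end{equation}
with the following property. If all rounds are accurate, the output is either an optimal support or \textsc{undecided}, and the latter occurs only for $\gamma\in E$.
\end{proposition}

\begin{proof}
The loop runs $O(1/\sigma)$ times, with a sequence of values $(n,\eta,j)$ that does not depend on the data. Initially $|U|\le2N$, and each successful test gives $|U|\le4j$. Hence $|U|\le8n$ in every round, and $|U|=O(\sqrt M N^{-\sigma})$ after the loop. The final enumeration thus costs $O(M)$. These facts do not require accuracy.

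The intervals are nested, so $(P,U)$ is always valid on $I$. The first line of the algorithm ensures $\gamma\ge3\eta$ at every stage. If the rounds are accurate, Lemma~\ref{lem:motion} and Proposition~\ref{prop:local} show that $u_\gamma\in I$ throughout. By Lemma~\ref{lem:enum}, any support returned is then optimal.

Let $E$ be the union of $(0,3N^\sigma\epsilon(N))$ and the sets $\{\gamma\ge3\eta:X_\eta(\gamma)>j^2\}$ over all stages. Each test is made on an interval $I\subseteq K_\eta(\gamma)$, so for $\gamma\notin E$ it succeeds by Lemma~\ref{lem:screen}. Lemma~\ref{lem:measure} gives \eqref{eq:E}. The initial interval of $E$ is absorbed by the term $n=N$.
\end{proof}

\subsection{Linear Time and a Deterministic Tradeoff}

\begin{theorem}[Exact selection in linear time]\label{thm:main}
Fix $0<\alpha<1/13$ and put $\sigma=(1/13-\alpha)/5$. There is a randomized algorithm with floor that always stops after $O(N)$ operations and has the following property. For every $c\in\mathbb R^N$, $\lambda\in[0,1]^N$, and $1\le r\le N$, there is a set $E\subset(0,\infty)$ of Lebesgue measure $O(N^{-\alpha})$ such that, for each $\gamma>0$, with probability at least $1-\exp(-N^\sigma)$:
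\begin{enumerate}
\item if $\gamma\notin E$, the output is a global maximizer of \eqref{eq:problem};
\item if $\gamma\in E$, the output is a global maximizer or \textsc{undecided}.
\end{enumerate}
The implied constants depend only on $\alpha$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $M=N$, $B=N^{12/13}$, and
\[
 \epsilon(n)=
 \begin{cases}
 N^\sigma nB^{-5/4}, & n\ge B,\\
 N^\sigma(n/M)^3, & n<B .
 \end{cases}
\]
The two expressions agree at $n=B$, and \eqref{eq:schedule} holds. In both cases $\epsilon(n)/n^2\le N^{\sigma-27/13}$. Hence \eqref{eq:E} is
\[
 O\bigl(N^{4\sigma-1/13}\log N\bigr)=O(N^{-\alpha}).
\]
It remains to implement each round in $O(N)$ operations. Choose $\nu>0$ in \eqref{eq:range} so that $M^{2\nu}\le N^{\sigma/4}$. All point sets queried below have $O(B\log N)\le M^{1-\nu}$ members.

For $n<B$, apply Lemma~\ref{lem:sandwich} directly with $\mu=8n$. Since $n\ge\sqrt M$, the cost after preprocessing is
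\begin{equation}\label{eq:cost}
 O\Bigl(\frac{M^{3/2}N^{-\sigma/2}}{n}\log N\cdot\frac{N^{\sigma/4}n}{\sqrt M}\Bigr)
 =O\bigl(MN^{-\sigma/4}\log N\bigr)=O(M).
\end{equation}

For $n\ge B$, first apply Lemma~\ref{lem:compress} with fresh randomness. When it succeeds, it changes $\psi$ by at most $\epsilon(n)/2$. Then apply Lemma~\ref{lem:sandwich} to the new weights with tolerance $\epsilon(n)/2$. The cost after preprocessing is
\[
 O\Bigl(B^{5/8}N^{-\sigma/2}\log N\cdot\frac{N^{\sigma/4}B\log N}{\sqrt N}\Bigr)
 =O\bigl(N^{1-\sigma/4}\log^2N\bigr)=O(N),
\]
because $B^{13/8}=N^{3/2}$.

There are $O(1)$ compressions, including those for both signs of $a$. For large $N$, all succeed with probability at least $1-\exp(-N^\sigma)$, and then every round satisfies \eqref{eq:accurate}. Apply Proposition~\ref{prop:scheme} to each sign and take the union of the two exceptional sets. The output is \textsc{undecided} if either run is.
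\end{proof}

The order $N$ cannot be reduced, since an unread residual may be the only nonzero one. If floor is unavailable, binary search simulates each of its $O(N)$ calls and the bound becomes $O(N\log N)$.

\begin{theorem}[Deterministic selection]\label{thm:det}
Fix $0<\tau\le1/3$ and $0<\alpha<3\tau$. There is a deterministic algorithm without floor that takes $O(N^{1+\tau})$ operations and returns either a global maximizer of \eqref{eq:problem} or \textsc{undecided}. For every $(c,\lambda,r)$, the second outcome is confined to a set of penalties of measure $O(N^{-\alpha})$.
\end{theorem}

\begin{proof}
Take $M=N^{1+\tau}$, $\sigma=(3\tau-\alpha)/5$, and $\epsilon(n)=N^\sigma(n/M)^3$ for all $n$. Then \eqref{eq:schedule} holds. Choose $\nu>0$ so small that $M^{2\nu}\le N^{\sigma/4}$ and $2N\le M^{1-\nu}$ for large $N$. Lemma~\ref{lem:sandwich} makes every round accurate without compression, at the cost \eqref{eq:cost}. Finally, \eqref{eq:E} is $O(N^{4\sigma-3\tau}\log N)=O(N^{-\alpha})$.
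\end{proof}

The penalty is a design parameter, and a vanishing adjustment of it removes the exception.

\begin{corollary}[Every instance, with an adjusted penalty]\label{cor:adjust}
Let $\alpha,\sigma$ and the machine model be as in Theorem~\ref{thm:main}. For every $(c,\lambda,r)$ and every $\gamma_0>0$, one can compute in $O(N)$ expected operations a penalty $\gamma\in[\gamma_0,\gamma_0+O(N^{-\alpha})]$ and a support that is exactly optimal for $\gamma$ with probability at least $1-4\exp(-N^\sigma)$.
\end{corollary}

\begin{proof}
Let $CN^{-\alpha}$ bound the measure of $E$. Draw $\gamma$ uniformly from $[\gamma_0,\gamma_0+2CN^{-\alpha}]$ and run the algorithm, repeating until it returns a support. Each trial does so with probability at least $\frac12(1-e^{-1})>\frac14$. The expected number of trials is at most four, and each returns a suboptimal support with probability at most $\exp(-N^\sigma)$.
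\end{proof}

\begin{remark}[Use in feedback]
The set $E$ depends on the residual, which in closed loop depends on earlier penalties. Theorem~\ref{thm:main} therefore gives no guarantee along a trajectory with one fixed penalty. Corollary~\ref{cor:adjust} applies at every step, because its penalty is drawn after the residual is known.
\end{remark}

\section{How Far Does the Sorting Rule Extend?}
\label{sec:sorting}

\subsection{Equal Susceptibilities}

In the setting of \cite[Theorem~1]{GB}, neither randomness nor an exceptional set is needed. The proof adapts the separation and bucketing argument of Wei et al.\ \cite{Wei} to a budget and a penalty.

\begin{proposition}[Linear time for every penalty]\label{prop:equal}
If all $\lambda_i$ are equal, then \eqref{eq:problem} can be solved deterministically in $O(N)$ operations with floor, for every $r$ and every $\gamma>0$.
\end{proposition}

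\begin{proof}
The case $\lambda_i=0$ is trivial. Otherwise, rescale $\gamma$ so that $w_i=1$, and apply the first two reductions of Section~\ref{sec:model}. Exchanging agents shows that only the positive entries among the $r$ largest $a_i$ are needed. Keep those, so that every subset is feasible.

Let $S$ be an optimal subset, and put $A=A(S)\le1$ and $t=(|S|+\gamma)/A$. The first part of the proof of Lemma~\ref{lem:motion} gives $\gamma\le t\le\gamma+r$. A retained agent $i\notin S$ has $1/(2a_i)\ge t$, since otherwise adding it would lower the cost at amplitude $1/t$. For $i\in S$, the inequality $V_\gamma(S\setminus\{i\})\le V_\gamma(S)$ rearranges to $2a_it-1\ge a_i^2t/A$. In particular $a_it>1/2$, and
\[
 t-\frac1{2a_i}\ge\frac{a_it}{2A}>\frac14 .
\]
Consequently $S=\{i:2/a_i-4\gamma<m\}$ for $m=\lfloor4(t-\gamma)\rfloor\in\{0,\dots,4r\}$. Clip $2/a_i-4\gamma$ to $[-1,4r]$ and use its floor as a bucket index. Cumulative counts and sums over the buckets evaluate all $4r+1$ candidates in $O(r)$ operations.
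\end{proof}

\subsection{Unequal Susceptibilities}

The $2r$ candidates in \cite{GB} do not depend on $\gamma$. An arbitrarily small spread in the susceptibilities can rule out any list of this kind with linear size.

\begin{proposition}[No linear-size candidate list]\label{prop:list}
For $N\ge2r$ and $r$ large, there are $c$ and $\lambda\in(0,1)^N$ for which $Ne^{\Omega(\sqrt{\log r})}$ different supports are each the unique maximizer of \eqref{eq:problem} for some $\gamma>0$.
\end{proposition}

\begin{proof}
T\'oth \cite{Toth} constructs $N$ points $(p_i,q_i)$ with $Ne^{\Omega(\sqrt{\log r})}$ subsets of size $r$ that are strictly separated from the rest by a line. Write $p(S),q(S)$ for coordinate sums. After a reflection if necessary, at least half of these subsets uniquely maximize $q(S)+t\,p(S)$ among $r$-sets, each for some real $t$.

Let $D=r/2+1$. For small $\delta>0$, set
\[
 w_i=\tfrac12+D\delta^2p_i,\qquad
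 a_i=1+\tfrac r2(\delta^2p_i+\delta^3q_i),\qquad
 \gamma=1+D\delta t,
\]
with $\lambda_i=\sqrt{w_i}$ and $c_i=a_i/\lambda_i$. At $\delta=0$, the objective increases strictly with $|S|$. For small $\delta$, only $r$-sets can therefore be optimal, and for these
\[
 \log V_\gamma(S)=\log\frac{r^2}{D(1+\delta t)}
 +\delta^3\bigl(q(S)+t\,p(S)\bigr)+O(\delta^4).
\]
Only finitely many sets and values of $t$ are involved, so one sufficiently small $\delta$ works for all of them.
\end{proof}

\section{Conclusion}

Exact sparse OSAOC remains a linear-time problem for most penalties when the agents have arbitrary susceptibilities, given randomization and the floor function. The algorithm avoids listing the potentially optimal supports. It uses monotonicity in the penalty to confine the amplitude to an interval where few agents change status, and enumerates only those agents.

The results have two limitations. First, for unequal susceptibilities and a prescribed penalty inside $E$, the algorithm may return \textsc{undecided}. One must then adjust the penalty or fall back on level enumeration, so the worst-case bound over all penalties is not improved. Second, the constants in Theorems~\ref{thm:main} and~\ref{thm:det} are very large, and no practical speedup is claimed for them. It remains open whether the exceptional set can be removed, whether the linear-time algorithm can be derandomized, and whether the method extends to several amplitudes.

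\end{document}
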